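# Learning Single-Index Models with Arbitrary Lipschitz Links from Randomly Scaled Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning a single-index model whose link function is unknown, $L$-Lipschitz, and not necessarily monotone. Under lattice assumptions, this problem is intractable even for Gaussian inputs. We show that it becomes tractable for *every* bounded input distribution once each input is multiplied by an independent random scalar, or gain. For gains uniform on $[0,1]$, our algorithm reaches squared error $\varepsilon$ from $\mathrm{poly}(L/\varepsilon)$ examples, in time linear in the dimension. It uses one label per input and tolerates noise of constant variance. We give a condition on the gain distribution that suffices for polynomial-time learning, and prove that it is necessary for statistical query algorithms. When the noise is inverse-polynomially small, the gains need not be observed, and we obtain a polynomial-time learner for every $\alpha$-unimodal input distribution with constant $\alpha$.

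## 1. Introduction

### 1.1 Motivation

A *single-index model* describes a response that depends on a high-dimensional input through one linear projection:
$$
y=g(\langle w,x\rangle)+\xi. \tag{1}
$$
Here $x$ and the unknown vector $w$ lie in the unit ball of $\mathbb R^d$, the unknown *link* $g:[-1,1]\to[0,1]$ is $L$-Lipschitz, and $\xi$ is noise. The goal is to predict $g(\langle w,x\rangle)$ with mean squared error $\varepsilon$. Inputs of norm up to $R$ are covered by replacing $L$ with $LR$. Isotropic data have $R\approx\sqrt d$, so an efficient algorithm must be polynomial in $L$.

If computation is ignored, $\mathrm{poly}(L/\varepsilon)$ examples suffice. If $g$ is monotone, polynomial time also suffices, for every input distribution [1, 2]. Without monotonicity there are three obstacles:

(i) an oscillating link can leave the label almost uncorrelated with every low-degree polynomial of the input;

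(ii) the link is unknown and may be flat near the origin, so it can be neither inverted nor usefully linearized there; and

(iii) the usual distributional assumptions do not help, since a slightly noisy cosine link is cryptographically hard to learn under Gaussian inputs [3].

This leaves a basic question. *What condition on the inputs makes all Lipschitz single-index models learnable in time $\mathrm{poly}(d,L,1/\varepsilon)$?* We show that randomness in the length of the input is enough, with no assumption on its direction.

### 1.2 Summary of contributions

We study inputs $x=tz$, where $z$ has an arbitrary distribution and $t\in[0,1]$ is an independent *gain*. Each $z$ is seen only once. Let $\mathfrak m(\eta)$ be the least probability that the gain distribution assigns to an interval of length $\eta$.

For **observed gains**, we learn every $L$-Lipschitz link under noise of constant variance from $\Lambda^C/\mathfrak m(\Lambda^{-C})$ examples, where $\Lambda=2L/\varepsilon$ and $C$ is an absolute constant (Theorem 7). The main observation is that
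$$
s\longmapsto\int_0^1\big(g(ts)-g(0)\big)^2\,\frac{dt}{t}
$$
is nonincreasing for $s\le 0$ and nondecreasing for $s\ge0$, however much $g$ oscillates. Functions of this shape can be learned under any distribution. The value of this function, together with the sign of $s$, determines $g(s)$.

For **hidden gains**, where only $(x,y)$ is seen, we give a second algorithm. It runs in time $d^{O(1)}\Lambda^{O(\alpha)}$ for every $\alpha$-unimodal input distribution, and tolerates arbitrary noise of inverse-polynomial magnitude (Theorem 8).

We also prove **statistical query lower bounds** (Theorem 9). Unless $\mathfrak m(\eta)\ge\eta^{O(1)}$, no statistical query algorithm attains the guarantee of Theorem 7 with polynomial resources. Even for uniform gains, the guarantee cannot be extended in this model to input-dependent noise variance or to two indices.

### 1.3 Prior work

The Isotron and its successors [1, 2] run in polynomial time under any distribution, but require a monotone link. Polynomial approximation with kernels, in the style of [4], handles general links at a cost exponential in a power of $L/\varepsilon$. Periodic links are hard for gradient methods and statistical queries under broad classes of smooth distributions [5, 6], and for all efficient algorithms under Gaussian inputs and lattice assumptions [3].

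For Gaussian inputs and a fixed link, the complexity is governed by Hermite expansions [7] and the generative exponent [8]. Spherically symmetric inputs are studied in [9, 10], and [10] points out the role of the input norm. Random shifts [11] and generic linear transformations [12] lower these exponents. These results assume Gaussian, near-Gaussian or rotationally invariant inputs. Their bounds also depend on expansion coefficients of the link, which can be exponentially small in $L$. To our knowledge, no bound polynomial in $L$ and uniform over Lipschitz links was known in our model, even for uniformly distributed directions.

Soltani and Hegde [13, 14] use random gains to recover signals through a *known periodic* link. They measure each direction at several gains and estimate its projection by a matched filter. Our setting has one label per direction, and an unknown link that need not be periodic.

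Algorithm 1 is a form of level-set boosting, as developed by Kalai [15] and in work on multicalibration [16, 17]. Algorithm 3 uses one-sided constraints, as in reliable learning [18]. The lower bounds use the standard near-orthogonality argument for statistical queries [19, 6].

## 2. Preliminaries

Norms are Euclidean for vectors and Frobenius for matrices. Throughout, $L\ge1$, $0<\varepsilon<1$, $\Lambda=2L/\varepsilon$, and $g_0=g(0)$. The letters $c,C$ denote positive absolute constants that may change between uses. We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. Learners know $L$ and $\varepsilon$, and may output any efficiently computable predictor.

**Definition 1 (gain model).** Let $\nu$ be a distribution on the unit ball and $\mu$ a distribution on $[0,1]$. An example is a triple $(t,z,y)$, where $t\sim\mu$ and $z\sim\nu$ are independent and
$$
y=g(t\langle w,z\rangle)+\xi,\qquad 
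\mathbb E[\xi\mid t,z]=0,\quad \mathbb E[\xi^2\mid t,z]=\sigma^2,\quad \mathbb E[\xi^4\mid t,z]\le3 .
$$
None of $\mu,\nu,\sigma,g,w$ is known. We set $\mathfrak m(\eta)=\inf_I\mu(I)$, over closed intervals $I\subseteq[0,1]$ of length $\eta$.

If $\|z\|=1$, this is ordinary regression in which the norm of $x$ is independent of its direction. For hidden gains we use the following condition instead.

**Definition 2.** Let $\alpha\ge1$. A random vector $x$ in the unit ball is *$\alpha$-radial* if, for every measurable set $E$ and every $0<\rho\le1$,
$$
\Pr(\rho x\in E)\le(2/\rho)^\alpha\Pr(x\in E). \tag{2}
$$

The $\alpha$-unimodal distributions of Olshen and Savage [20] are the laws of $U^{1/\alpha}z$, where $U$ is uniform on $[0,1]$ and $z$ is arbitrary and independent of $U$. They satisfy (2), because the density of $\rho U^{1/\alpha}$ is at most $\rho^{-\alpha}$ times that of $U^{1/\alpha}$. Condition (2) is preserved by conditioning on a centered ball and by rescaling. For example, it holds with $\alpha=2$ for a truncated multivariate Laplace distribution, with any covariance and in any dimension.

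**Definition 3.** A function $G:[-1,1]\to[0,1]$ has *one turn* if it is monotone on $[-1,s_0]$ and monotone on $[s_0,1]$ for some $s_0$. Monotone functions are included.

We use the quadratic feature map
$$
\Phi(z)=\bar z\bar z^{\mathsf T},\qquad \bar z=(1,z)/\sqrt2 .
$$
On the unit ball, $\|\Phi(z)\|\le1$ and $\Phi$ is $\sqrt2$-Lipschitz. Let $\mathcal Q$ be the set of functions $q(z)=\langle\Theta,\Phi(z)\rangle$ with $\|\Theta\|\le4$. On the unit ball, each $q\in\mathcal Q$ is bounded by $4$ and is $6$-Lipschitz.

The constants $\pm1$ and the functions $\langle w,z\rangle-b$ with $|b|\le1$ are linear forms in $\bar z$ of norm at most $2$. Hence any product of two of them belongs to $\mathcal Q$.

Finally, we use the $\epsilon$-net theorem [21]. For a family of events of VC dimension $D$ and for $0<\beta\le1/2$, an i.i.d. sample of size $O((D/\beta)\log(1/\beta))$ meets every event of probability at least $\beta$, with probability at least $0.99$.

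## 3. Algorithms and analysis

We first treat links with one turn. We then reduce general links to this case, for observed and for hidden gains.

### 3.1 Links with one turn

The following procedure receives a map $\kappa$ that assigns each input to one of $N$ classes. The link may differ between classes.

> **Algorithm 1: LEVEL-FIT**
>
> **Inputs:** examples $(z,Y)$, a map $\kappa$ with $N$ values, parameters $L,B\ge1$, accuracy $\varepsilon$.
>
> **Initialization:** $\zeta=\varepsilon^3/(128L^4)$, $M=\lceil1/\zeta\rceil$, $n=\lceil32BNM/\zeta\rceil$, and $p\equiv0$.
>
> **Repeat** $\lceil1/(4\zeta)\rceil$ times:
> 1. Partition the inputs into cells according to $(\kappa(z),p(z))$, and draw $n$ fresh examples.
> 2. For each cell $A$, let $\widehat m_A$ be the sample mean of $(Y-p(z))\Phi(z)$ in $A$, or zero if $A$ contains no example.
> 3. On $A$, replace $p(z)$ by the point of $\{0,1/M,\dots,1\}$ nearest to $p(z)+\langle\widehat m_A,\Phi(z)\rangle$.
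>
> **Return** $p$.

The algorithm makes progress because a link with one turn crosses each level at most twice, so a quadratic can match the sign of the residual.

**Lemma 4.** *Let $G$ be $L$-Lipschitz with one turn, and let $v\in[0,1]$. There is $q\in\mathcal Q$ such that, for every $z$ in the unit ball and $s=\langle w,z\rangle$,*
$$
(G(s)-v)\,q(z)\ge|G(s)-v|^3/L^2 .
$$

*Proof.* Replacing $(G,v,q)$ by $(1-G,1-v,-q)$ if necessary, we may assume that the sublevel sets of $G$ are intervals. If $\{G\le v\}$ is empty, take $q=1$.

Otherwise write $\{G\le v\}=[a,b]$. Put $\ell_1(s)=s-a$ if $a>-1$, and $\ell_1=1$ otherwise. Put $\ell_2(s)=s-b$ if $b<1$, and $\ell_2=-1$ otherwise. The product $q=\ell_1\ell_2$ is nonpositive on $[a,b]$ and positive outside it.

If $a>-1$ then $G(a)=v$, and if $b<1$ then $G(b)=v$. In all cases, therefore, $|\ell_i(s)|\ge|G(s)-v|/L$ for $i=1,2$. ∎

**Lemma 5.** *Let $f(z)=G_{\kappa(z)}(\langle w,z\rangle)$, where each $G_j$ is $L$-Lipschitz with one turn. Suppose that $\mathbb E[Y^2\mid z]\le B$ and*
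$$
\mathbb E\big(\mathbb E[Y\mid z]-f(z)\big)^2\le\zeta=\frac{\varepsilon^3}{128L^4}. \tag{3}
$$
*Then LEVEL-FIT returns $p$ with $\mathbb E(p(z)-f(z))^2\le\varepsilon$, where the expectation includes the training examples.*

*The map $\kappa$, the links and the example distribution may depend on earlier randomness. In that case (3) need only hold on average over that randomness, and the conclusion holds on average.*

*Proof.* Condition on everything before a given round, and put $\mathcal E=\mathbb E_z(f-p)^2$. For a cell $A$ of probability $\pi_A>0$, define
$$
m_A=\mathbb E[(f-p)\Phi\mid A],\qquad \widetilde m_A=\mathbb E[(Y-p)\Phi\mid A].
$$
Both $p$ and $\kappa$ are constant on $A$, so Lemma 4 gives $4L^2\|m_A\|\ge\mathbb E[|f-p|^3\mid A]$. By Jensen's inequality,
$$
\sum_A\pi_A\|m_A\|^2\ge\frac{\mathcal E^3}{16L^4}. \tag{4}
$$
Since $\|\Phi\|\le1$, the update before rounding changes the mean squared error on $A$ by at most
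$$
-2\langle\widehat m_A,m_A\rangle+\|\widehat m_A\|^2=-\|m_A\|^2+\|\widehat m_A-m_A\|^2. \tag{5}
$$
Clipping to $[0,1]$ cannot increase the error, and rounding then adds at most $1/M\le\zeta$.

Let $n_A$ be the number of examples in $A$. We have $\mathbb E[(Y-p)^2\mid A]\le4B$ and
$$
\mathbb E\frac1{\max(n_A,1)}\le\mathbb E\frac{2}{n_A+1}\le\frac{2}{n\pi_A}.
$$
There are at most $2NM$ cells, so
$$
\sum_A\pi_A\,\mathbb E\|\widehat m_A-\widetilde m_A\|^2\le\frac{16BNM}{n}\le\frac\zeta2.
$$
Also, $\sum_A\pi_A\|\widetilde m_A-m_A\|^2$ is at most the left side of (3). Thus the last term of (5) contributes at most $3\zeta$ in expectation.

Let $e_i$ be the expectation of $\mathcal E$ after $i$ rounds. Combining these bounds with (4) and Jensen's inequality gives
$$
e_{i+1}\le e_i-\frac{e_i^3}{16L^4}+4\zeta .
$$
While $e_i>\varepsilon$, each round lowers it by at least $4\zeta$. The right side is increasing in $e_i\in[0,1]$, so once $e_i\le\varepsilon$, this remains true. Since $e_0\le1$, the claim follows. ∎

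Each $\widehat m_A$ is a linear combination of sample features, and $\langle\Phi(z),\Phi(z')\rangle=(1+\langle z,z'\rangle)^2/4$. Training and prediction therefore take $d\cdot\mathrm{poly}(L,B,N,1/\varepsilon)$ operations, apart from polynomially many evaluations of $\kappa$.

### 3.2 Observed gains

For an arbitrary $L$-Lipschitz link $g$, define
$$
\psi(u)=(g(u)-g_0)^2,\qquad G(s)=\frac1L\int_0^1\psi(ts)\,\frac{dt}{t}. \tag{6}
$$
The next lemma shows that $G$ has one turn. It also shows that, on any set where $G$ is nearly constant, $g$ is close to a function with one turn.

**Lemma 6.**

*(i) The function $G$ takes values in $[0,1]$, is $1$-Lipschitz, and has one turn.*

*(ii) For each $v\in[0,1]$ there is an $L$-Lipschitz function $H_v$ with one turn such that, for all $s\in[-1,1]$,*
$$
|g(s)-H_v(s)|^3\le12L^2\,|G(s)-v| .
$$

*Proof.* The substitution $u=ts$ gives $G(s)=L^{-1}\int_0^s\psi(u)\,du/u$. Since $0\le\psi(u)\le L|u|$, the derivative of $G$ lies in $[0,1]$ for $s>0$ and in $[-1,0]$ for $s<0$. Together with $G(0)=0$, this proves (i).

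Let $s<s'$ lie on the same side of the origin. Using $|u|\le1$, and $|g'|\le L$ almost everywhere,
$$
|G(s')-G(s)|\ge\frac1{L^2}\int_s^{s'}\psi\,|g'|
\ge\frac{|(g(s')-g_0)^3-(g(s)-g_0)^3|}{3L^2}
\ge\frac{|g(s')-g(s)|^3}{12L^2}. \tag{7}
$$
The last step uses $|a^3-b^3|\ge|a-b|^3/4$.

Choose $b_v\in[0,1]$ with $G(b_v)=\min(v,G(1))$. For $s\ge0$ we then have $|G(s)-G(b_v)|\le|G(s)-v|$. Let $H_v(s)$ be the point of $[g_0-Ls,\,g_0+Ls]$ nearest to $g(b_v)$. This interval contains $g(s)$, so
$$
|g(s)-H_v(s)|\le|g(s)-g(b_v)|,
$$
and (7) gives the required bound.

Define $H_v$ on $[-1,0]$ in the same way, using a point $a_v\le0$ with $G(a_v)=\min(v,G(-1))$. The resulting function is $L$-Lipschitz, takes values in $[0,1]$, and is monotone on each side of the origin. ∎

The algorithm first learns $G(\langle w,z\rangle)$ and then uses the estimate as the class map $\kappa$. To *request* an interval $I$ means to draw examples until one has $t\in I$. This takes at most $1/\mathfrak m(|I|)$ draws in expectation. The accepted $z$ still has law $\nu$ and is independent of the accepted gain.

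> **Algorithm 2: GAIN-FIT**
>
> **Parameters:** $\zeta=(\varepsilon/4)^3/(128L^4)$, $\ \varepsilon_1=\zeta^3/(10^4L^4)$, $\ \tau=c\varepsilon_1^2$, $\ \eta=\tau^2/L$.
>
> **Stage 1: Baseline.** Request $[0,\eta]$ a total of $\lceil\eta^{-2}\rceil$ times. Let $\widehat g_0$ be the mean of $y$, clipped to $[0,1]$. Let $\widehat\sigma^2$ be the mean of $y^2-\widehat g_0^{\,2}$, clipped to $[0,2]$.
>
> **Stage 2: Learning $G$.** To generate an example $(z,Y)$, draw $U$ uniformly from $[\tau,1]$, request an interval of length $\eta$ in $[0,1]$ that contains $U$, and set
> $$Y=\frac{1-\tau}{LU}\Big((y-\widehat g_0)^2-\widehat\sigma^2\Big).$$
> Run LEVEL-FIT with one class, Lipschitz constant $1$, $B=C/\tau^2$ and accuracy $\varepsilon_1$. Call the result $p$.
>
> **Stage 3: Learning $g$.** Generate examples $(z,y)$ by requesting $[1-\eta,1]$. Run LEVEL-FIT with $\kappa=p$, Lipschitz constant $L$, $B=3$ and accuracy $\varepsilon/4$. Return the result.

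**Theorem 7.** *In the gain model, there is an algorithm that outputs a predictor $h$ with*
$$
\mathbb E\ \sup_{0\le t\le1}\big(h(t,z)-g(t\langle w,z\rangle)\big)^2\le\varepsilon,
$$
*where the expectation is over the training run and a fresh $z\sim\nu$. In expectation it uses at most $\Lambda^C/\mathfrak m(\Lambda^{-C})$ examples and $d\Lambda^C/\mathfrak m(\Lambda^{-C})$ operations.*

*Proof.* Write $s=\langle w,z\rangle$. We first show that GAIN-FIT predicts $g(s)$ with error at most $\varepsilon$.

In Stage 1, the expectations of $y$ and $y^2$ are within $2L\eta$ of $g_0$ and $g_0^2+\sigma^2$, respectively. Both variables have bounded variance, and $\sigma^2\le\sqrt3$. Hence
$$
\Delta:=2L\eta+2|\widehat g_0-g_0|+|\widehat\sigma^2-\sigma^2|
$$
satisfies $\mathbb E\Delta^2\le CL^2\eta^2=C\tau^4$.

Condition on Stage 1. In Stage 2, the mean of $(y-\widehat g_0)^2-\widehat\sigma^2$ given $(U,t,z)$ equals
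$$
(g(ts)-\widehat g_0)^2+\sigma^2-\widehat\sigma^2 .
$$
Since $|t-U|\le\eta$, this is within $\Delta$ of $\psi(Us)$. The interval $[0,\tau]$ contributes at most $\tau$ to $G(s)$ in (6). Therefore
$$
|\mathbb E[Y\mid z]-G(s)|\le\tau+\Delta/\tau .
$$
The right side has mean square at most $C\tau^2\le\varepsilon_1^3/128$, when the constant in $\tau$ is small enough. The fourth-moment bound on $\xi$ gives $\mathbb E[Y^2\mid z]\le C/\tau^2$. Lemmas 5 and 6(i) now give $\mathbb E(p(z)-G(s))^2\le\varepsilon_1$.

For Stage 3, put $f(z)=H_{p(z)}(s)$. By Lemma 6(ii) and Jensen's inequality,
$$
\mathbb E(g(s)-f(z))^2\le(144L^4\varepsilon_1)^{1/3}\le\zeta/4 .
$$
The labels in this stage satisfy $|\mathbb E[y\mid z]-g(s)|\le L\eta$, so (3) holds. By Lemma 5, the output has error at most $\varepsilon/4$ against $f$. Its error against $g(s)$ is then at most $\varepsilon/2+\zeta/2\le\varepsilon$. All parameters, including the number of values of $p$, are polynomial in $\Lambda$.

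To predict at every gain, let $J=\lceil2L/\sqrt\varepsilon\rceil$. For each $r=j/J$ with $1\le j\le J$, run GAIN-FIT with accuracy $\varepsilon/(4J)$ on the link $u\mapsto g(ru)$. This is done by requesting $rI$ whenever the algorithm requests $I$. Call the result $h_j$, and let $h(t,z)=h_j(z)$ for the $j/J$ nearest to $t$.

Bounding the maximum over $j$ by a sum, the expected supremum of the squared error is at most
$$
2J\cdot\frac{\varepsilon}{4J}+\frac{2L^2}{J^2}\le\varepsilon .
$$
There are at most $\Lambda^C$ requests, each for an interval of length at least $\Lambda^{-C}$. ∎

The theorem controls the error under the training distribution. It also controls the error at $t=1$, that is, under the arbitrary unscaled distribution $\nu$. The number of examples does not depend on $d$.

### 3.3 Hidden gains

Now the learner sees only i.i.d. pairs $(x,y)$. The law of $\|x\|$ may depend on the direction in an unknown way, so we can no longer form the average (6).

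Instead, we mark the examples whose label is far from $g_0$. We then grow a region around the origin that contains almost no marked points. Condition (2) prevents this region from passing through the first marked layer along more than a small fraction of rays. The point where a ray leaves the region then determines $\langle w,x\rangle$ up to two possibilities.

For a set $S$ containing a neighborhood of the origin, define
$$
\rho_S(x)=\sup\{\rho\le1:\ \rho'x\in S\text{ for all }0\le\rho'<\rho\}.
$$
Call $x$ *active* if $\rho_S(x)<1$, and put
$$
F_S(q)=\mathbb E\big[q(\rho_S(x)x)\,\mathbf 1\{x\text{ is active}\}\big].
$$
We use the following parameters:
$$
\varepsilon'=\frac{\varepsilon}{1000},\quad
\zeta=\frac{\varepsilon'^3}{128L^4},\quad
\lambda=\frac{\sqrt\zeta}{8},\quad
r=\frac{\lambda}{2L},\quad
\theta=\Big\lceil\frac{300L}{\zeta r^2}\Big\rceil^{-1},
$$
$$
\delta=\frac{\lambda\theta}{16},\qquad T=\frac{12}{\theta},\qquad
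\beta=\frac{\theta\delta}{LT}\Big(\frac r4\Big)^{\alpha}.
$$

> **Algorithm 3: FRONTIER-FIT**
>
> **Stage 1: Baseline.** Draw $O((2L/\delta)^\alpha)$ examples. Let $\widehat g_0$ be the label of the input of least norm.
>
> For each threshold $u=\lambda+8\delta j$, where $j$ is an integer with $0\le j<2/\theta$, perform Stages 2 and 3.
>
> **Stage 2: Growing the region.** Call an example *marked* if $|y-\widehat g_0|\ge u$. Draw $O((d^2/\beta)\log(1/\beta))$ examples. Call $q\in\mathcal Q$ *feasible* if $q(x)\ge0$ on all marked examples in this sample. Start from $S=\{\|x\|<r\}$ and repeat at most $T+1$ times:
> 1. Form an empirical estimate $\widehat F_S$ of $F_S$ from $O(T/\theta^2)$ fresh examples.
> 2. Find a feasible $q$ that minimizes $\widehat F_S(q)$.
> 3. If $\widehat F_S(q)\ge-2\theta$, stop. Otherwise replace $S$ by $S\cup\{q<0\}$.
>
> **Stage 3: Learning $g$.** For active $x$, let $\kappa(x)$ be $\rho_S(x)$ rounded up to a multiple of $\theta$. Put all other inputs in one extra class. Run LEVEL-FIT with this $\kappa$, Lipschitz constant $L$, $B=4$ and accuracy $\varepsilon'$.
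>
> **Return** the candidate with the least squared error on a fresh sample of size $O(\varepsilon^{-2}\log(1/\theta))$.

The minimization in Stage 2 amounts to a projection onto a polyhedral cone, which is a convex quadratic program. The value $\rho_S(x)$ is computed from the roots of the stored quadratics along the ray through $x$.

**Theorem 8.** *Suppose that $x$ is $\alpha$-radial for a known $\alpha$, and that $|y-g(\langle w,x\rangle)|\le\delta$ almost surely, where $\delta\ge\Lambda^{-C}$ is defined above. Then FRONTIER-FIT uses $d^{O(1)}\Lambda^{O(\alpha)}$ examples and time. With probability at least $0.9$, its output satisfies*
$$
\mathbb E_x\big(h(x)-g(\langle w,x\rangle)\big)^2\le\varepsilon .
$$

*Proof.* The resource bounds follow from the parameters. Write $s=\langle w,x\rangle$.

Applying (2) to a ball gives $\Pr(\|x\|\le\rho)\ge(\rho/2)^\alpha$. With probability $0.99$, Stage 1 therefore finds an input of norm at most $\delta/L$. Then $|\widehat g_0-g_0|\le2\delta$, and $|y-\widehat g_0|$ is always within $3\delta$ of $|g(s)-g_0|$.

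*Step 1: a good threshold.* Let $c_\pm(v)$ be the least $s\in[0,1]$ with $|g(\pm s)-g_0|\ge v$, or $1$ if there is none. Both functions are nondecreasing in $v$. The $2/\theta$ intervals $[u-4\delta,u+4\delta]$ have disjoint interiors and lie in $[\lambda/2,2\lambda]$. On one of them, $c_++c_-$ increases by at most $\theta$. Fix that threshold $u$ and set
$$
a=c_-(u-4\delta),\quad a'=c_-(u+4\delta),\quad b=c_+(u-4\delta),\quad b'=c_+(u+4\delta).
$$
Then $a,b\ge r$, $\ a'-a\le\theta$ and $b'-b\le\theta$. We record three facts.

- No example with $-a<s<b$ is marked. Hence $q^*(x)=(s+a)(s-b)$ is feasible, and the initial ball contains no marked point.
- If $b'<1$, every example with $s\in[b'-\delta/L,\,b']$ is marked. If $a'<1$, the same holds for $s\in[-a',\,-a'+\delta/L]$. Let $W$ be the set of inputs in these layers.
- On $[-a',b']$ we have $|g(s)-g_0|\le2\lambda$.

The events $\{\text{marked and }q(x)<0\}$ form a family of VC dimension $O(d^2)$. With probability $0.99$, every feasible $q$ therefore satisfies
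$$
\Pr(\text{marked and }q(x)<0)\le\beta. \tag{8}
$$
The functional $F_S$ is an inner product with the mean of a random matrix of norm at most $1$. By Chebyshev's inequality and a union bound, with probability $0.99$ we have $\sup_{q\in\mathcal Q}|\widehat F_S(q)-F_S(q)|\le\theta$ in every round. Assume these events from now on.

*Step 2: the loop stops.* In a round that enlarges $S$, we have $F_S(q)\le-\theta$. Consider an active $x$ and put $\rho=\rho_S(x)$. Since $q$ is $6$-Lipschitz, the new value of $\rho_S(x)$ is at least $\min\{1,\ \rho+q(\rho x)_-/6\}$.

Since also $q_-\le4$, the potential $\mathbb E\rho_S(x)+\Pr(\rho_S(x)=1)$ increases by at least $\theta/6$. It lies in $[0,2]$, so there are at most $T$ enlargements. From now on, $S$ is the final region. The stopping rule gives
$$
F_S(q^*)\ge-3\theta. \tag{9}
$$

*Step 3: few rays overshoot.* Put $\varphi=\rho_S(x)x$, and let $O$ be the event $\langle w,\varphi\rangle\notin[-a',b']$. On $O$, the segment from $0$ to $\varphi$ crosses an entire layer of $W$. Since $|s|\le1$ and $\delta/L\le r/2$, the set of $\rho\in[r/2,1]$ with $\rho x\in S\cap W$ then has length at least $\delta/L$. By Fubini's theorem, (2) and (8),
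$$
\frac\delta L\Pr(O)\le\int_{r/2}^1\Pr(\rho x\in S\cap W)\,d\rho\le(4/r)^\alpha\,T\beta .
$$
Hence $\Pr(O)\le\theta$.

*Step 4: the frontier locates the index.* Outside $O$ we have $q^*(\varphi)\le2\theta$, and we always have $q^*(\varphi)\le4$. So $\mathbb E[q^*(\varphi)_+]\le6\theta$. Together with (9), this gives
$$
\mathbb E\big[|q^*(\varphi)|\,\mathbf 1\{x\text{ is active}\}\big]\le15\theta .
$$
The two roots of $q^*$ are at least $2r$ apart, so $|q^*(\varphi)|\ge r\operatorname{dist}(\langle w,\varphi\rangle,\{-a,b\})$. Since $\rho_S(x)\ge r$, every active $x$ satisfies
$$
\operatorname{dist}\big(s,\{-a/\kappa(x),\ b/\kappa(x)\}\big)\le\frac{|q^*(\varphi)|+\theta}{r^2}. \tag{10}
$$

*Step 5: regression.* Extend $g$ continuously to $\mathbb R$ by constants. For an active class $\kappa$, let $H_\kappa$ agree with $g$ at $-a/\kappa$ and $b/\kappa$, be linear between these points, and be constant on either side of them. It is monotone and $L$-Lipschitz. Moreover, $|g(s)-H_\kappa(s)|$ is at most $1$, and at most $2L$ times the distance in (10).

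For the extra class take $H\equiv g_0$. In this class $\varphi=x$, so the error is at most $2\lambda$ outside $O$. Altogether,
$$
\mathbb E\big(g(s)-H_{\kappa(x)}(s)\big)^2\le\frac{32L\theta}{r^2}+4\lambda^2+\theta\le\frac\zeta4 .
$$
Since $2\delta^2+\zeta/2\le\zeta$, condition (3) holds. By Lemma 5, the candidate for this threshold has expected error at most $3\varepsilon'$ against $g(s)$. By Markov's inequality, its error is at most $\varepsilon/2$ with probability $0.99$.

The squared errors of any candidate against $y$ and against $g(s)$ differ by at most $3\delta$. By Hoeffding's inequality, the final selection returns a candidate of error at most $\varepsilon$ with probability $0.99$. The five failure probabilities sum to less than $0.1$. ∎

## 4. Lower bounds

A *statistical query* algorithm submits functions $\phi(t,z,y)\in[-1,1]$ and receives their expectations up to an additive tolerance. We show that three assumptions of Theorem 7 are needed for such algorithms: the lower bound on $\mathfrak m$, the constant noise variance, and the single index.

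**Theorem 9.** *Let $d$ be sufficiently large. In each setting below there are a distribution $\nu$ on the unit ball of $\mathbb R^{d+1}$ and a family of targets $f$ with the following property. Every statistical query algorithm that makes at most $e^{cd}$ queries has $\mathbb E(h(1,z)-f(z))^2\ge1/10$ for some target in the family.*

*(a) The gain distribution $\mu$ is arbitrary, $I\subseteq[0,1]$ is a closed interval of length $\eta$, and the tolerance is $\mu(I)+e^{-cd}$. The targets are single-index functions with $L=16d/\eta^2$, and $y=f(tz)+N(0,1)$.*

*(b) The gains are uniform and the tolerance is $e^{-cd}$. The targets are single-index functions with $L=O(d^{3/2})$, and $y$ is Bernoulli with mean $f(tz)$.*

*(c) The gains are uniform and the tolerance is $e^{-cd}$. The targets are $O(d)$-Lipschitz functions of two linear projections, and $y=f(tz)+N(0,1)$.*

*Proof.* By a volume argument, there is a set $\mathcal V$ of $N=\lfloor e^{c_0d}\rfloor$ unit vectors in $\mathbb R^d$ with pairwise distances at least $1$, for an absolute constant $0<c_0\le1/2$.

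Let $\gamma$ be standard Gaussian and let $|\omega|\ge\sqrt d$. The functions $e^{i\omega\langle v,\gamma\rangle}$, $v\in\mathcal V$, have pairwise inner products at most $e^{-d/2}$, so their Gram matrix has operator norm at most $2$. From now on condition on $\|\gamma\|\le2\sqrt d$, an event of probability at least $3/4$. For every complex function $F$ with $|F|\le1$, the Gram bound and Cauchy–Schwarz give
$$
\frac1N\sum_{v\in\mathcal V}\Big|\mathbb E\,F(\gamma)e^{i\omega\langle v,\gamma\rangle}\Big|\le\frac2{\sqrt N}. \tag{11}
$$
Set $z=(1/2,\ \gamma/(4\sqrt d))$. In (a) and (b) we use $w_v=(1/2,\ \eta v/8)$, for which
$$
t\langle w_v,z\rangle=\frac t4+\frac{t\eta}{32\sqrt d}\langle v,\gamma\rangle,
\qquad |4t\langle w_v,z\rangle-t|\le\frac{t\eta}4. \tag{12}
$$
In each case we show that every query has a *reference answer* that does not depend on $v$ and is accurate for most $v$.

(a) Write $I=[t_0,t_0+\eta]$. Take $K=32d/\eta^2$, $\ u_0=(t_0+\eta/2)/4$, and
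$$
g(u)=\tfrac12+\tfrac12\sin\big(K(u-u_0)_+\big).
$$
For $t<t_0$, (12) shows that the label does not depend on $v$. Gains in $I$ contribute at most $\mu(I)$ in absolute value to a query.

For $t\ge t_0+\eta$, the mean label is $\frac12+\frac12\sin\vartheta$, where $\vartheta=\vartheta_t+\omega_t\langle v,\gamma\rangle$ and $\omega_t\ge\sqrt d$. For fixed $(t,z)$, the periodic function
$$
\vartheta\longmapsto\mathbb E_\xi\,\phi\big(t,z,\tfrac12+\tfrac12\sin\vartheta+\xi\big)
$$
has second derivative bounded by an absolute constant, as one sees by differentiating the Gaussian density. Its $j$th Fourier coefficient is therefore $O(j^{-2})$. Use the zeroth coefficient for the reference answer. By (11), the remaining coefficients contribute an absolute error of $O(N^{-1/2})$ on average over $v$.

(b) Take $\eta=d^{-1/2}$, $\ K=128d^{3/2}$, and
$$
g(u)=\tfrac12+\tfrac12e^{-d(4u-1)^2}\sin(Ku).
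$$
The reference answer treats $y$ as a fair coin. Its error is the expectation of $g(t\langle w_v,z\rangle)-\frac12$ times $\phi(t,z,1)-\phi(t,z,0)$. For $t\le1/2$, (12) gives $|g-\frac12|\le e^{-d/8}$.

For $t>1/2$, write $e^{-d(4u-1)^2}=\mathbb E\,e^{iZ(u-1/4)}$ with $Z\sim N(0,32d)$. Then $g-\frac12$ is an average of waves with bounded coefficients and frequencies $Z\pm K$. Except with probability $e^{-d}$, these frequencies have magnitude at least $K/2$. By (12), this corresponds to $|\omega|\ge\sqrt d$. So (11) bounds the average absolute error by $e^{-\Omega(d)}$.

(c) Write $x=(x_0,x')$ and take
$$
f_v(x)=\tfrac12+\tfrac12\min\{1,(4x_0-1)_+\}\,\sin\big(8d\langle v,x'\rangle\big).
$$
For $t\le1/2$ the label does not depend on $v$. For $t>1/2$ the amplitude depends only on $t$, and the frequency in $\langle v,\gamma\rangle$ is at least $\sqrt d$. The Fourier argument of (a) applies.

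Now fix the internal randomness of the algorithm and run it on the reference answers. Its output $h$, which we may clip to $[0,1]$, does not depend on $v$. Take $c$ small enough. By Markov's inequality and a union bound over the queries, all reference answers are valid for a $1-o(1)$ fraction of $v$.

At $t=1$, (11) shows that $h-\frac12$ and $f_v-\frac12$ have correlation $o(1)$ on average over $v$. Applying (11) at twice the frequency shows that the average of $\mathbb E(f_v-\frac12)^2$ is at least $e^{-1/8}/8-o(1)$. Here we used that the envelope in (b) is at least $e^{-1/16}$ at $t=1$. Since $e^{-1/8}/8>0.11$ and all errors are at most $1$, the error averaged over $v$ exceeds $1/10$. ∎

**Corollary 10.** *Fix a gain distribution $\mu$. If there is an $\alpha$ with $\mathfrak m(\eta)\ge\eta^\alpha$ for all $\eta\le1/2$, then the guarantee of Theorem 7 is attained for every $\nu$ in time $d\Lambda^{O(\alpha)}$. Otherwise, no statistical query algorithm attains it for every $\nu$ with polynomially many queries of inverse-polynomial tolerance.*

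*Proof.* The first claim follows from Theorem 7. If no such $\alpha$ exists, monotonicity of $\mathfrak m$ gives intervals $I_j$ of lengths $\eta_j\to0$ with $\mu(I_j)\le\eta_j^{\,j}$. Apply Theorem 9(a) with $d=\lceil1/\eta_j\rceil$. Then $L=O(d^3)$, while the tolerance $\mu(I_j)+e^{-cd}$ is eventually smaller than every fixed inverse power of $d$. ∎

For $t=U^{1/\alpha}$ and $I=[0,\eta]$, Theorem 9(a) has $\mu(I)=(16d/L)^{\alpha/2}$. The linear dependence of the exponent on $\alpha$ in Corollary 10 is therefore also necessary for statistical query algorithms.

## 5. Conclusions

We showed that one random scalar per input makes all Lipschitz single-index models learnable in polynomial time, with no assumption on the directions of the inputs and no monotonicity of the link. We gave algorithms for observed and hidden gains, and a condition on the gain distribution that matches a statistical query lower bound.

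The polynomials in our bounds have high degree, and we have not optimized them. The lower bounds concern statistical query algorithms only. We also do not know whether noise of constant variance can be tolerated when the gains are hidden.
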